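\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\paragraph*{Proof.}}{\hfill$\Box$\bigskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ovl}{\overline}
\newcommand{\vep}{\varepsilon}

\begin{document}

\title{\bf The Worst-Case Sawtooth of Exact Tests in Exponential Families at Small Risk Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A test built on exact confidence limits can be certain to reach a decision at one sample size and
yet fail to do so at larger ones. We determine how far such failures extend as the risk levels tend
to zero, in the worst case over all one-parameter natural exponential families and all pairs of
one-sided hypotheses. Let $\delta$ be the larger risk level, $L=\ln(1/\delta)$ and
$\Delta=\frac nL\ln[n(e^{L/n}-1)]$. Suppose that some test, possibly randomized or sequential, meets
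the risk levels with at most $n$ observations. Then exact limits give a decision at every sample
size above $n+\Delta+o(n/L)$, and limits derived from Chernoff bounds do so above
$n+\Delta+(1+o(1))n/L$. The error terms refer to $\delta\to0$ and are uniform in $n$, the family and
the hypotheses. For every $n$, a Bernoulli example attains both bounds with the error terms deleted.
In particular, the least sample size that separates two mutually absolutely continuous distributions
of Chernoff information $C>0$, with both risks at most $\delta$, lies between
$(L-\ln L-1-o(1))/C-2$ and $\lceil L/C\rceil$, uniformly in the pair. The term $\ln L+1$ is best
possible.
\end{abstract}

\section{Introduction}

A basic step in planning a statistical test is to fix the largest number of observations that it may
take. Let $X_1,X_2,\ldots$ be i.i.d.\ samples of a random variable $X$ from a one-parameter natural
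exponential family with mean $\theta$. For $\theta_0<\theta_1$, consider testing
$\mathscr H_0:\theta\le\theta_0$ against $\mathscr H_1:\theta\ge\theta_1$ subject to
\begin{equation}\label{req}
\Pr\{\text{Reject }\mathscr H_0\mid\theta_0\}\le\alpha,\qquad
\Pr\{\text{Accept }\mathscr H_0\mid\theta_1\}\le\beta .
\end{equation}

Chen \cite{Chen} proposed to sample until a lower confidence limit reaches $\theta_0$ or an upper
confidence limit falls to $\theta_1$. The limits come either from exact tail probabilities or from
Chernoff bounds. Call a sample size \emph{closed} if one of the two stopping conditions holds there
for every outcome, and \emph{open} otherwise. Theorems 1 and 3 of \cite{Chen} bound the sample number
by exhibiting a closed size. Section 4 of that paper builds multistage plans, and asks that the last
stage be at least as large as the first closed size. This raises two questions. How far can any test
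improve on such a bound for the sample number? And how far beyond the first closed size can an open
one lie?

For exact limits, the second question concerns the sawtooth behavior of nonrandomized tests. The
phenomenon is familiar in acceptance sampling \cite{Hald} and was illustrated for binomial power
calculations by Chernick and Liu \cite{CL}. A related effect for Monte Carlo tests is studied in
\cite{Cha}. We know of no earlier determination of its worst case over families.

The first question has a longer history. Let $\alpha=\beta=e^{-L}$. For a \emph{fixed} pair of
distributions with Chernoff information $C$, the results of Chernoff \cite{Chernoff} and of Bahadur
and Ranga Rao \cite{BR} give the least sample size as $(L-\frac12\ln L+O(1))/C$, where the remainder
depends on the pair. The finite-sample converse of Shannon, Gallager and Berlekamp \cite{SGB} loses,
in the exponent, a multiple of the standard deviation of the log-likelihood ratio. The converse of
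Zhou and Li \cite{ZL} is of the right order under a third-moment condition. The bounds known to us
that hold \emph{uniformly} in the pair determine the sample size up to a constant factor; see
Bar-Yossef \cite{BY} and, for unequal risks, Pensia, Jog and Loh \cite{PJL}.

In this paper, we answer both questions for small risk levels, uniformly in the family and the
hypotheses. The answers are expressed by
\begin{equation}\label{Delta}
\Delta=\frac nL\ln\left[n(e^{L/n}-1)\right]=1+\frac nL\ln\left[n(1-e^{-L/n})\right],
\qquad L=\ln\frac1{\max\{\alpha,\beta\}} .
\end{equation}
If $n$ observations suffice for some test, then in the worst case the open sizes extend to
$n+\Delta+o(n/L)$ for exact limits, and to $n+\Delta+(1+o(1))n/L$ for Chernoff limits. The constant
factor in the uniform bounds is thereby replaced with $1+o(1)$, apart from rounding terms, and the
next two terms are identified. The worst-case coefficient of $\ln L$ is twice that for a fixed pair.
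The example which attains the bounds is the classical binomial plan with acceptance number zero. Our
main task is to prove that no other family is asymptotically worse.

Section 2 gives the definitions and the example. Section 3 contains the lower bound for arbitrary
tests, and Section 4 the sharper result for exact limits. Section 5 concludes. The proofs are
collected in the Appendices.

We write $\ovl X_m$ for the mean of the first $m$ samples, $x^\pm=\max\{\pm x,0\}$, and $\E[Z;A]$
for the expectation of $Z$ times the indicator of $A$. We put $\delta=\max\{\alpha,\beta\}$,
$L_0=\ln(1/\alpha)$ and $L_1=\ln(1/\beta)$, so that $L=\min\{L_0,L_1\}$. A \emph{test with horizon
$n$} is any test, possibly randomized or sequential, which takes at most $n$ samples and satisfies
(\ref{req}). The letter $K$ denotes an absolute constant whose value may change between occurrences.

\section{Closed and Open Sample Sizes}

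Throughout, $X$ has density $e^{\eta x-\psi(\eta)}$ with respect to a measure that is not
concentrated at one point. The values $\theta_0<\theta_1$ are the means at two natural parameters
$\eta_0<\eta_1$ where $\psi$ is finite. We refer to this setting as an \emph{exponential family}. It
covers the Bernoulli and Poisson cases of \cite{Chen}. We allow $\theta_0=-\infty$ and
$\theta_1=\infty$, so it also covers any two distinct, mutually absolutely continuous distributions:
take $X$ to be their log-likelihood ratio, $\eta_0=0$ and $\eta_1=1$.

We state the stopping conditions through tail probabilities, as at the end of Section 3 of
\cite{Chen}. Our $\alpha$ and $\beta$ play the role of the nominal levels $\zeta\alpha$ and
$\zeta\beta$ of that paper. With \emph{exact limits}, sampling stops at $\ovl X_m=z$ if
\begin{equation}\label{exact}
\Pr\{\ovl X_m\ge z\mid\theta_0\}\le\alpha\qquad\text{or}\qquad
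\Pr\{\ovl X_m\le z\mid\theta_1\}\le\beta .
\end{equation}
Let $\mathscr C(z,\theta)=\inf_{u\in\mathbb R}\E[e^{u(X-z)}\mid\theta]$. With \emph{Chernoff limits},
sampling stops if
\begin{equation}\label{chern}
z\ge\theta_0,\ \ [\mathscr C(z,\theta_0)]^m\le\alpha\qquad\text{or}\qquad
z\le\theta_1,\ \ [\mathscr C(z,\theta_1)]^m\le\beta .
\end{equation}
The size $m$ is closed if the relevant condition holds for every $z$ in the support of $\ovl X_m$.
Each half of (\ref{chern}) implies the corresponding half of (\ref{exact}). For exact limits, $m$ is
closed if and only if (\ref{req}) is met by a nonrandomized test which rejects when $\ovl X_m$ lies
in an upper half-line. Indeed, such a test gives (\ref{exact}) for every $z$. Conversely, if $m$ is
closed, one can reject exactly when the first half of (\ref{exact}) holds.

The following example shows that a closed size can be followed by a long run of open ones.

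\begin{theorem}\label{thm1}
Let $n\ge1$ and $0<\alpha\le\beta<\frac12$. Let $X$ be a Bernoulli variable, and define
$\theta_0,\theta_1$ by $(1-\theta_0)^n=1-\alpha$ and $(1-\theta_1)^n=\beta$. Then:

(I) The size $n$ is closed for exact limits, and there is no test with horizon $n-1$.

(II) Every $m$ with $n<m\le n+\max\{1,\Delta\}$ is open for exact limits.

(III) Every $m$ with $n<m\le n+\Delta+n/L$ is open for Chernoff limits.
\end{theorem}

The proof is in Appendix \ref{app1}. The case $\beta<\alpha<\frac12$ follows on exchanging successes
with failures.

Thus the requirement on the last stage in Section 4 of \cite{Chen} does not by itself force a
decision. A one-stage plan of size $m$ as in (II) meets that requirement. It is undecided when
exactly one success occurs, an event of probability greater than $1/e$ at $\theta=1/m$.

\section{A Lower Bound for the Horizon of Any Test}

For $t\in(\theta_0,\theta_1)$, let $I_i(t)=-\ln\mathscr C(t,\theta_i)$. This is the Kullback--Leibler
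divergence of the distribution with mean $t$ from the one with mean $\theta_i$. The function $I_0$
increases continuously from $0$, and $I_1$ decreases continuously to $0$. Hence there is a unique
$t^*$ with $L_0/I_0(t^*)=L_1/I_1(t^*)$. The common value is
\begin{equation}\label{mstar}
m^*=\min_{\theta_0<t<\theta_1}\max\left\{\frac{L_0}{I_0(t)},\ \frac{L_1}{I_1(t)}\right\}.
\end{equation}
Every $m\ge m^*$ is closed for both kinds of limits, because the first half of (\ref{chern}) holds for
$z\ge t^*$ and the second for $z\le t^*$. This is the argument of Theorems 1 and 3 of \cite{Chen},
with $t^*$ in place of $(\theta_0+\theta_1)/2$. The next theorem shows how little can be gained after
this change.

\begin{theorem}\label{thm2}
For every $\vep>0$ there is a $\delta_0>0$, depending only on $\vep$, with the following property.
In any exponential family, if $\max\{\alpha,\beta\}\le\delta_0$ and a test with horizon $n$ exists,
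then
\[
\lfloor m^*\rfloor\le n+\Delta+(1+\vep)\frac nL .
\]
Consequently, every $m>n+\Delta+(1+\vep)n/L$ is closed for Chernoff limits.
\end{theorem}

By Theorem \ref{thm1}(III), the factor $1+\vep$ cannot be replaced with a constant less than $1$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{thm2},
\begin{equation}\label{lower}
n\ge m^*\left(1-\frac{\ln L+1+\vep}{L}\right)-2 .
\end{equation}
In particular, let $P$ and $Q$ be mutually absolutely continuous, with Chernoff information
$C=-\min_{0\le u\le1}\ln\int(dQ/dP)^u\,dP>0$. For $\alpha=\beta\le\delta_0$, the least horizon $n^*$
of a test of $P$ against $Q$ satisfies
\[
\frac{L-\ln L-1-\vep}{C}-2\le n^*\le\left\lceil\frac LC\right\rceil .
\]
If $1+\vep$ is replaced with a constant less than $1$, then for every sufficiently large $L$ the
lower bound fails for some pair of Bernoulli distributions.
\end{corollary}

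Both results are proved in Appendix \ref{app2}.

The corollary also applies to plans with several stages. By Theorem 4 of \cite{Chen}, an $s$-stage
plan with nominal levels $\alpha/s$ and $\beta/s$ satisfies (\ref{req}). By (\ref{mstar}), its last
stage is closed if $n_s=\lceil(1+L^{-1}\ln s)m^*\rceil$. For $\delta\le\delta_0$, no test satisfying
(\ref{req}) can shorten this horizon by more than $m^*(\ln s+\ln L+1+\vep)/L+3$ observations.

\section{Closure of Tests with Exact Limits}

Theorem \ref{thm2} applies to exact limits as well, but it exceeds the run of open sizes in Theorem
\ref{thm1}(II) by about $n/L$. Part (III) of that theorem shows that this difference cannot be
removed by using the Chernoff bound alone. Our main result removes it.

\begin{theorem}\label{thm3}
For every $\vep>0$ there is a $\delta_0>0$, depending only on $\vep$, with the following property.
In any exponential family, if $\max\{\alpha,\beta\}\le\delta_0$ and a test with horizon $n$ exists,
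then every
\[
m>n+\Delta+\vep\,\frac nL
\]
is closed for exact limits.
\end{theorem}

The proof is in Appendix \ref{app3}. Its idea is that a nearly extremal problem leaves a wide gap in
the distribution of the sample sum at an intermediate parameter value. We show that such a gap forces
the rescaled sum to be asymptotically Poisson with an integer mean.

To summarize, define the \emph{sawtooth width} of a testing problem, for exact limits, as its largest
open size minus its first closed size. Let $\mathscr W(n,\alpha,\beta)$ be the largest width among
all problems in exponential families whose first closed size is $n$. Theorems \ref{thm1} and
\ref{thm3} give
\begin{equation}\label{width}
\lfloor\Delta\rfloor\le\mathscr W(n,\alpha,\beta)\le\left\lfloor\Delta+\vep\frac nL\right\rfloor
\qquad\text{for all }n\ge1\text{ and }\delta\le\delta_0(\vep).
\end{equation}
This determines $\mathscr W$ exactly unless $(\Delta,\Delta+\vep n/L]$ contains an integer. Two
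consequences follow from (\ref{Delta}). If $\delta\to0$ and $n/L\to\infty$, then
\[
\frac{\mathscr W(n,\alpha,\beta)}{n}=\frac{\ln\ln(1/\delta)+o(1)}{\ln(1/\delta)} .
\]
If instead $\delta\le\min\{\delta_0,(e^\vep n)^{-n}\}$, then the upper bound in (\ref{width}) is at
most $1$, and every size from $n+2$ onward is closed.

The number $\delta_0$ comes from a compactness argument and is not explicit. For conventional risk
levels, the standard device of a majority vote gives a cruder bound.

\begin{theorem}\label{thm4}
Suppose that $\alpha,\beta<\frac12$ and $3(\alpha+\beta)-2(\alpha^2+\beta^2)\le1$, as is the case for
$\alpha,\beta\le0.19$. In any exponential family, if a test with horizon $n$ exists, then every
$m\ge3n$ is closed for exact limits. For $n=1$, the bound $3n$ is attained at all such risk levels.
The conclusion is false for $\alpha=\beta=\frac14$.
\end{theorem}

The proof is in Appendix \ref{app4}.

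\section{Conclusion}

We have determined how much larger than the best possible horizon a sample size must be in order that
confidence limits always give a decision, in the worst case over exponential families and as the risk
levels tend to zero. The excess is $\Delta+o(n/L)$ for exact limits and $\Delta+(1+o(1))n/L$ for
Chernoff limits. In both cases the binomial plan with acceptance number zero is asymptotically
extremal. We have not determined the worst case for general $n$ at a fixed level such as $0.05$.

\appendix

\section{Preliminary Results}\label{pre}

Let $W,W_1,W_2,\ldots$ be i.i.d.\ nondegenerate random variables with mean zero, and let
$T_j=W_1+\cdots+W_j$. Put $h(x)=e^x-1-x$. In this appendix, $n\ge1$, $r\ge1$ and $\Lambda\ge e$ are
numbers such that
\begin{equation}\label{H}
(n+1)\,\E[h(W)]\le\Lambda,\qquad (n+1)\,\E[h(-rW)]\le\Lambda .
\end{equation}
In particular, $W$ has all moments. Define
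\[
\ell=\ln\Lambda,\qquad Y=\max\{-T_n,\,rT_n\},\qquad G=\E[e^{-Y}],\qquad
\gamma=\ln\frac1G,\qquad \mu=\E[T_n^-]=\E[T_n^+].
\]
We shall show that $G$ is at least of order $1/\Lambda$, and describe the sums for which this order is
attained. The first lemma starts from the leave-one-out identity of Stein's method \cite{CGS}.

\begin{lemma}\label{stein}
\[
\mu-1\le\Lambda\,\E[(2+Y)e^{-Y};\,T_n\le0]+\frac{\Lambda}{r^2}\,\E[(2+Y)e^{-Y};\,T_n>0].
\]
Moreover, $\E[(2+Y)e^{-Y}]\le G(2+\gamma)$, and hence $\mu-1\le\Lambda G(2+\gamma)$.
\end{lemma}

\begin{pf}
Let $f(x)=\min\{e^x,1\}$ and $D(y,w)=w[f(y+w)-f(y)]$. By exchangeability and $\E[W]=0$,
\[
(n+1)\,\E[D(T_n,W_{n+1})]=\E[T_{n+1}f(T_{n+1})]
=\E\left[T_{n+1}^-\left(1-e^{-T_{n+1}^-}\right)\right]\ge\E[T_{n+1}^-]-1\ge\mu-1 .
\]
The last step is Jensen's inequality given $T_n$. In view of (\ref{H}), the first assertion follows
once we show that
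\begin{equation}\label{Dbound}
D(y,w)\le\begin{cases}(2+|y|)\,e^{y}\,h(w)&\text{if }y\le0,\\
r^{-2}(2+ry)\,e^{-ry}\,h(-rw)&\text{if }y>0.\end{cases}
\end{equation}
For $x\ge0$, we have
\begin{equation}\label{elem}
x(e^x-1)\le(2+x)h(x),\qquad x(1-e^{-x})\le2h(-x).
\end{equation}
The first inequality is equivalent to $e^x\ge1+x+x^2/2$. In the second, the right side minus the left
vanishes at $0$ and has derivative $1-(1+x)e^{-x}\ge0$.

Let $y\le0$. If $w\le|y|$, then $D(y,w)=e^yw(e^w-1)$, and (\ref{Dbound}) follows from (\ref{elem}).
If $w\ge|y|$, then $D(y,w)=w(1-e^y)$. This vanishes for $y=0$. For $y<0$, the bound at $w=|y|$ extends
to larger $w$ because $h(w)/w$ is increasing.

Let $y>0$. Then $D(y,w)=0$ unless $w<-y$. In that case put $x=-rw$, $v=ry$ and $p=x-v>0$, so that
$D(y,w)\le|w|(|w|-y)=r^{-2}xp$. We have $e^x-1\ge e^vp(1+p/2)$ and $2+x\le(2+v)(1+p/2)$. Therefore
(\ref{elem}) gives $xp\le(2+v)e^{-v}h(x)$, which proves (\ref{Dbound}).

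The second assertion is Jensen's inequality for the concave function $x(2-\ln x)$, applied to
$e^{-Y}$.
\end{pf}

Since $h(x)/x^2$ increases on $(0,\infty)$, condition (\ref{H}) yields, for $x>0$,
\begin{equation}\label{tail}
n\,\E[W^2;\,W>x]\le\frac{\Lambda x^2}{h(x)},\qquad
n\,\E[W^2;\,W<-x/r]\le\frac{\Lambda x^2}{r^2h(x)} .
\end{equation}
At $x=\ell\ge1$ we have $h(\ell)\ge\Lambda/4$, so these bounds are at most $4\ell^2$ and
$4\ell^2/r^2$. To handle smaller values of $|W|$, we compare truncated moments with $\E|T_n|$, in the
manner of Klass \cite{Klass}.

\begin{lemma}\label{moments}
$n\,\E[W^2]\le K(\mu+\ell)^2$ and $\E[(T_n^-)^2]\le K(\mu+\ell/r)^2$.
\end{lemma}

\begin{pf}
Let $M=\E[(W_1^2+\cdots+W_n^2)^{1/2}]$. The Marcinkiewicz--Zygmund inequality for independent
centered variables \cite[Section 10.3]{CT} states that $M\le K\,\E|T_n|$. Thus $M\le K\mu$. Put
$V=(W_2^2+\cdots+W_n^2)^{1/2}$, so that $\E[V]\le M$. By exchangeability and Jensen's inequality,
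with $0/0=0$,
\[
M=n\,\E\left[\frac{W_1^2}{(W_1^2+V^2)^{1/2}}\right]\ge n\,\E\left[\frac{W_1^2}{|W_1|+V}\right]
\ge n\,\E\left[\frac{W^2}{|W|+M}\right].
\]
For $c\ge\mu$ we have $|W|+M\le K\max\{|W|,c\}$, and so
\begin{equation}\label{trunc}
n\,\E[\min\{W^2,c|W|\}]\le Kc^2 .
\end{equation}
The first assertion follows from (\ref{trunc}) with $c=\mu+\ell$ and (\ref{tail}) with $x=\ell$.

For the second, take $c=\mu+\ell/r$ and $W_i'=\min\{W_i,c\}$. The same two inequalities give
$n\,\E[(W_1')^2]\le Kc^2$. Also, $n\,|\E[W_1']|=n\,\E[(W-c)^+]\le Kc$ by (\ref{trunc}). Hence
$W_1'+\cdots+W_n'$ has second moment at most $Kc^2$, and its absolute value is at least $T_n^-$.
\end{pf}

\begin{lemma}\label{crude}
There are absolute constants $c_0\in(0,1)$ and $\ell_0$ such that $\Lambda G\ge c_0$ whenever
$\ell\ge\ell_0$. If in addition $\gamma\ge\ell/2$, then $\mu\ge c_0\gamma$.
\end{lemma}

\begin{pf}
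If $\gamma<\ell/2$, then $\Lambda G>1$. So let $\gamma\ge\ell/2$. Jensen's inequality gives
$\gamma\le\E[Y]=(1+r)\mu\le2r\mu$, whence $\ell/r\le4\mu$. By Lemma \ref{moments},
$\E[(T_n^-)^2]\le K_1\mu^2$ for an absolute constant $K_1\ge1$. The Cauchy--Schwarz and Markov
inequalities give
\[
\Pr\{T_n<0\}\ge\frac1{K_1},\qquad\Pr\{T_n<-2K_1\mu\}\le\frac1{2K_1}.
\]
Therefore $G\ge e^{-2K_1\mu}/(2K_1)$. For $\ell_0$ large enough, it follows that
$\mu\ge\gamma/(4K_1)$. Lemma \ref{stein} then gives $\Lambda G\ge(\mu-1)/(2+\gamma)\ge1/(8K_1)$, again
for $\ell_0$ large enough.
\end{pf}

In the next lemma, the law of $W$ and the numbers $n,r,\Lambda$ vary along a sequence, whose index we
omit.

\begin{lemma}\label{poisson}
Suppose that $n\to\infty$, $\Lambda\to\infty$ and $\Lambda G$ is bounded. Then there are a
subsequence and an integer $\lambda\ge1$ for which the following hold.

(i) If $m/n\to1$, then $T_m/\ell$ converges in law to $N-\lambda$, where $N$ is Poisson with mean
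$\lambda$.

(ii) $n\Pr\{W>(1-\omega)\ell\}\to\lambda$ for each $\omega\in(0,1)$.

(iii) $\liminf\Lambda\,\E[e^{T_n};\,T_n\le-\sqrt\ell\,]\ge1/e$.
\end{lemma}

\begin{pf}
By Lemma \ref{crude}, $\Lambda G$ is also bounded away from zero, so $\gamma=\ell+O(1)$. By Lemmas
\ref{stein} and \ref{crude}, $\mu/\ell$ is bounded away from $0$ and $\infty$. Pass to a subsequence
with $1/r\to\kappa\in[0,1]$.

The measures $\nu_n(dx)=nx^2\Pr\{W/\ell\in dx\}$ have bounded total mass, by Lemma \ref{moments}. For
each $\omega>0$, their mass outside $[-(1+\omega)/r,\,1+\omega]$ tends to zero, by (\ref{tail}) with
$x=(1+\omega)\ell$. Along a further subsequence they converge weakly to a finite measure $\nu$ on
$[-\kappa,1]$. Since
\[
\E[e^{iuW/\ell}]=1+\frac1n\int\frac{e^{iux}-1-iux}{x^2}\,\nu_n(dx),
\]
the variables $T_m/\ell$ converge in law, whenever $m/n\to1$, to an infinitely divisible variable $Z$
with
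\[
\E[e^{iuZ}]=\exp\int\frac{e^{iux}-1-iux}{x^2}\,\nu(dx).
\]
Here the integrand is $-u^2/2$ at $x=0$. The second moments of $T_n/\ell$ are bounded, so $\E[Z]=0$
and $\E[Z^-]=\lim\mu/\ell>0$. Thus the support $S$ of $Z$ contains both positive and negative points.

By Markov's inequality, $\Pr\{Y\le(1-\omega)\ell\}\le Ge^{(1-\omega)\ell}\to0$ for each
$\omega\in(0,1)$. Hence $S$ does not meet the interval $(-1,\kappa)$. In particular, $Z$ has no normal
component, which means that $\nu(\{0\})=0$.

Let $x\ne0$ belong to the support of $\nu$. We claim that $S+x\subseteq S$. Indeed, $Z$ has an
independent compound Poisson summand of positive rate, with jumps in an arbitrarily small
neighborhood of $x$. Adding one more such jump produces a law that is absolutely continuous with
respect to that of $Z$. As $S$ is closed, the claim follows. Start from a point of $S$ on the
appropriate side of $(-1,\kappa)$ and add $x$ repeatedly. The resulting points must jump over this
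interval, so $|x|\ge1+\kappa$. Since $x\in[-\kappa,1]$, we obtain $\kappa=0$ and $x=1$.

As $Z$ is nondegenerate, $\nu$ is therefore a point mass at $1$, of some size $\lambda>0$, and
$r\to\infty$. Thus $Z$ has the law of $N-\lambda$. Since $S$ avoids $(-1,0)$, the number $\lambda$ is
an integer. This proves (i). Statement (ii) follows from
$n\Pr\{W>(1-\omega)\ell\}=\int_{x>1-\omega}x^{-2}\,\nu_n(dx)$.

For (iii), note that $N-\lambda$ is a sum of $\lambda$ independent copies of $N_1-1$, where $N_1$ is
Poisson with mean $1$. By Jensen's inequality, $\lim\mu/\ell\ge\E[(N_1-1)^-]=1/e$. Now split the right
side of the first inequality of Lemma \ref{stein} according to the value of $T_n$. The events
$\{T_n>0\}$, $\{-\sqrt\ell<T_n\le0\}$ and $\{T_n<-\ell-\sqrt\ell\}$ contribute at most
\[
r^{-2}\Lambda G(2+\gamma),\qquad(2+\sqrt\ell)\Lambda G,\qquad(2+\ell+\sqrt\ell)e^{-\sqrt\ell},
\]
respectively. The third bound holds because $(2+y)e^{-y}$ decreases for $y\ge0$. All three are
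$o(\ell)$. Consequently,
\[
\mu\le(2+\ell+\sqrt\ell)\,\Lambda\,\E[e^{T_n};\,T_n\le-\sqrt\ell\,]+o(\ell).
\]
Division by $\ell$ gives (iii).
\end{pf}

\section{Proof of Theorem \ref{thm1}}\label{app1}

The test which rejects when at least one of $n$ samples is a success has risks exactly $\alpha$ and
$\beta$. So $n$ is closed. Put $\varrho=(1-\theta_1)/(1-\theta_0)<1$. With $n-1$ samples, the
likelihood ratio of $\theta_1$ to $\theta_0$ is always at least $\varrho^{n-1}$. A test that accepts
with probability at least $1-\alpha$ under $\theta_0$ therefore accepts under $\theta_1$ with
probability at least $\varrho^{n-1}(1-\alpha)>\varrho^n(1-\alpha)=\beta$. This proves (I).

Let $m=n+k$ with $k\ge1$, and let $z=1/m$. Then
$\Pr\{\ovl X_m\ge z\mid\theta_0\}=1-(1-\theta_0)^m>\alpha$, so the first halves of (\ref{exact}) and
(\ref{chern}) fail. Put $q=1-\theta_1=e^{-L/n}$. By (\ref{Delta}),
\[
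n\theta_1q^{m-1}=n(e^{L/n}-1)q^{n+k}=\beta e^{(\Delta-k)L/n}.
\]
We have $\Pr\{\ovl X_m\le z\mid\theta_1\}=q^{m-1}[1+(m-1)\theta_1]$. This exceeds $\beta$ if $k=1$. It
always exceeds $n\theta_1q^{m-1}$, so it also exceeds $\beta$ if $k\le\Delta$. This proves (II).

Finally, $(1+\frac1{m-1})^m>e$, and so
\[
[\mathscr C(z,\theta_1)]^m=\frac{m^m}{(m-1)^{m-1}}\,\theta_1q^{m-1}>e\,n\theta_1q^{m-1}
=\beta e^{1+(\Delta-k)L/n}.
\]
The right side is at least $\beta$ for $k\le\Delta+n/L$, which proves (III).

\section{Proofs of Theorem \ref{thm2} and Corollary \ref{cor}}\label{app2}

The following lemma serves for both Theorem \ref{thm2} and Theorem \ref{thm3}. By \emph{reflecting} a
problem we mean replacing $X$ with $-X$ and exchanging the two hypotheses and their risk levels. This
leaves $L$, $\Delta$ and the possible horizons unchanged.

\begin{lemma}\label{main}
Fix $\vep>0$. Consider a sequence of testing problems in exponential families with $L\to\infty$.
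Suppose that each comes with a test with horizon $n$, an integer $m$ and a point
$t\in(\theta_0,\theta_1)$ such that
\[
mI_0(t)\le L_0,\qquad mI_1(t)\le L_1,\qquad \chi:=(m-n-\Delta)\frac Ln\ge\vep .
\]
After reflecting some of the problems and passing to a subsequence, we have
\begin{gather}
\limsup\,[\chi+L_1-mI_1(t)]\le1,\label{A}\\
\limsup\,e^{mI_1(t)}\Pr\{\ovl X_m\le t\mid\theta_1\}\le1/e.\label{B}
\end{gather}
\end{lemma}

\begin{pf}
Write $k=m-n$, $I_i=I_i(t)$ and $J(y)=\ln[y(1-e^{-L/y})]$ for $y\ge1$. The function $J$ is increasing,
and
\[
\ln\min\{y,L\}-1\le J(y)\le\ln\min\{y,L\}.
\]
By (\ref{Delta}), $\chi=(k-1)L/n-J(n)$. Since $J(n)\ge J(1)\to0$ and $\chi\ge\vep$, we may assume
that $k\ge2$.

\emph{Step 1: change of measure.} From now on, $\E$ and $\Pr$ without a parameter refer to the
distribution with mean $t$. Let $\eta$ be its natural parameter, and put $u_0=\eta-\eta_0>0$ and
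$u_1=\eta_1-\eta>0$. Relative to it, the distributions with means $\theta_0$ and $\theta_1$ have
densities
\[
e^{-I_0-u_0(X-t)}\qquad\text{and}\qquad e^{-I_1+u_1(X-t)}.
\]
Let $\rho_i=L/L_i\le1$. Reflecting if necessary, we may assume that $\rho_0u_0\ge\rho_1u_1$. We use the
notation of Appendix \ref{pre} with
\[
W=\rho_1u_1(X-t),\qquad r=\frac{\rho_0u_0}{\rho_1u_1},\qquad\Lambda=m(e^{L/m}-1)\ge L .
\]
Jensen's inequality gives $\E[e^W]\le e^{\rho_1I_1}\le e^{L/m}$, and likewise
$\E[e^{-rW}]\le e^{L/m}$. So (\ref{H}) holds. Also, $\ell=L/m+J(m)\to\infty$.

Let $\varphi\in[0,1]$ be the conditional probability that the test rejects, given $X_1,\ldots,X_n$.
The second requirement in (\ref{req}) reads $\E[e^{T_n/\rho_1}(1-\varphi)]\le e^{nI_1-L_1}$. Using
$1-\varphi\le(1-\varphi)^{\rho_1}$ and Jensen's inequality, we get
$\E[e^{T_n}(1-\varphi)]\le e^{\rho_1nI_1-L}$. In the same way,
$\E[e^{-rT_n}\varphi]\le e^{\rho_0nI_0-L}\le e^{-kL/m}$. Define
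\[
\xi=\frac{kL}m-\ell=\frac{(k-1)L}m-J(m),\qquad d=\frac nm\,\rho_1(L_1-mI_1)\ge0 .
\]
The two bounds become
\begin{equation}\label{two}
\Lambda\,\E[e^{T_n}(1-\varphi)]\le e^{-\xi-d},\qquad\Lambda\,\E[e^{-rT_n}\varphi]\le e^{-\xi}.
\end{equation}
Since $e^{-Y}\le e^{T_n}(1-\varphi)+e^{-rT_n}\varphi$, they imply $\Lambda G\le2e^{-\xi}$.

\emph{Step 2: the size of $k$.} Lemma \ref{crude} now gives $\xi\le K$ for large $L$. Thus
\begin{equation}\label{ksize}
\frac Lm\le\frac{(k-1)L}m\le J(m)+K\le\ln\min\{m,L\}+K .
\end{equation}
It follows that $m\to\infty$, $J(m)\to\infty$ and $k/m\le2(\ln L+K)/L$. In particular, $m/n\to1$ and
$n\to\infty$. Furthermore,
\[
0\le\chi-\xi=\frac{(k-1)L}m\cdot\frac kn+J(m)-J(n)\le(\ln L+K)\frac kn+\ln\frac mn\to0 .
\]
Hence $\xi\ge0$ eventually, and $\Lambda G\le2$. We pass to the subsequence given by Lemma
\ref{poisson}.

\emph{Step 3: $\rho_1\to1$.} Put $p=1/\rho_1\ge1$. Since $1-e^{-py}\le p(1-e^{-y})$ for $y\ge0$,
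\[
m\,\E[h(pW)]=m(e^{I_1}-1)\le m(e^{pL/m}-1)\le p\,e^{pL/m+J(m)} .
\]
Fix $\omega\in(0,\frac13)$. By (\ref{ksize}), $\ell\le3J(m)$ eventually, and then
$(1-\omega)\ell\ge L/m+(1-3\omega)J(m)$. Lemma \ref{poisson}(ii) and the bound $h(y)\ge e^y/2$ for
$y\ge2$ give, eventually,
\[
m\,\E[h(pW)]\ge\tfrac14e^{p(1-\omega)\ell}\ge\tfrac14e^{pL/m+p(1-3\omega)J(m)} .
\]
Comparing the two estimates, we find $p(1-3\omega)J(m)\le J(m)+\ln(4p)\le J(m)+2p$. That is,
$\rho_1\ge1-3\omega-2/J(m)$. As $\omega$ is arbitrary, $\rho_1\to1$.

\emph{Step 4: conclusion.} By (\ref{two}) and $\xi\ge0$,
\[
\Lambda\,\E[e^{T_n};\,T_n\le-\sqrt\ell\,]\le\Lambda\,\E[e^{T_n}(1-\varphi)]
+e^{-\sqrt\ell}\Lambda\,\E[e^{-rT_n}\varphi]\le e^{-\xi-d}+o(1).
\]
Lemma \ref{poisson}(iii) gives $\limsup(\xi+d)\le1$. In particular, $d$ is bounded. Since
$\chi-\xi\to0$ and $\rho_1n/m\to1$, we obtain (\ref{A}).

The expression in (\ref{B}) equals
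\[
\E[e^{T_m/\rho_1};\,T_m\le0]\le\Pr\{-\tfrac12\le T_m/\ell\le0\}+e^{-\ell/2}.
\]
By Lemma \ref{poisson}(i), its upper limit is at most
$\Pr\{N=\lambda\}=e^{-\lambda}\lambda^\lambda/\lambda!$. This number equals $1/e$ for $\lambda=1$, and
it is multiplied by $(1+1/\lambda)^\lambda/e<1$ when $\lambda$ increases by one. This proves
(\ref{B}).
\end{pf}

Suppose that Theorem \ref{thm2} fails for some $\vep$. Then there is a sequence of problems with
$L\to\infty$ for which $m=\lfloor m^*\rfloor$ and $t=t^*$ satisfy the assumptions of Lemma \ref{main},
with $\chi>1+\vep$. This contradicts (\ref{A}), since $L_1-mI_1(t)\ge0$. The last assertion of the
theorem holds because every integer above $\lfloor m^*\rfloor$ exceeds $m^*$.

We turn to Corollary \ref{cor}. We may take $\delta_0\le1/e$, so that (\ref{lower}) is trivial for
$n\ge m^*$. By (\ref{Delta}), $\Delta\le1+\frac nL\ln L$. So for $n<m^*$, Theorem \ref{thm2} gives
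\[
m^*-1\le n+1+\frac{m^*}L(\ln L+1+\vep),
\]
which is (\ref{lower}).

Now let $X=\ln(dQ/dP)$ and $\alpha=\beta$. Here $\psi(\eta)=\ln\int(dQ/dP)^\eta\,dP$ and
$I_0(t)-I_1(t)=t$. Hence $t^*=0$, its natural parameter minimizes $\psi$, and $m^*=L/C$. The upper
bound on $n^*$ holds because $\lceil m^*\rceil$ is closed.

For the last assertion, fix $L$ and let $n\to\infty$ in Theorem \ref{thm1}. There $n^*=n$ and
$\Delta\ge\frac nL\ln L$. Every open size is less than $m^*=L/C$. So part (III) gives $C\to0$ and
\[
\limsup_{n\to\infty}\,(n^*+2)C\le\frac{L^2}{L+\ln L+1}=L-\ln L-1+O\left(\frac{\ln^2L}{L}\right).
\]
For any constant $c<1$, the right side is less than $L-\ln L-c$ when $L$ is large.

\section{Proof of Theorem \ref{thm3}}\label{app3}

Let $m$ be open for exact limits, and let $z$ violate (\ref{exact}). We first find a point
$t\in(\theta_0,\theta_1)$ satisfying both of the following:
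\begin{align}
&\Pr\{\ovl X_m\ge t\mid\theta_0\}>\alpha\quad\text{or}\quad mI_0(t)\le L_0/2;\label{alt0}\\
&\Pr\{\ovl X_m\le t\mid\theta_1\}>\beta\quad\text{or}\quad mI_1(t)\le L_1/2.\label{alt1}
\end{align}
If $\theta_0<z<\theta_1$, take $t=z$. If $z\le\theta_0$, take $t$ so close to $\theta_0$ that
$mI_0(t)\le L_0/2$. Then the first alternative in (\ref{alt1}) holds, because $t>z$. The case
$z\ge\theta_1$ is symmetric. By the Chernoff bound, (\ref{alt0}) and (\ref{alt1}) imply
$mI_i(t)\le L_i$ for $i=0,1$. Reflection exchanges (\ref{alt0}) with (\ref{alt1}).

Suppose that the theorem fails for some $\vep$. Then there is a sequence of problems with
$L\to\infty$, each having an open size $m$ with $\chi>\vep$. Apply Lemma \ref{main} with $t$ as above.
By (\ref{A}), $L_1-mI_1(t)$ is bounded along the subsequence, so the second alternative in
(\ref{alt1}) eventually fails. The first alternative and (\ref{B}) give
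\[
\limsup e^{mI_1(t)-L_1}\le1/e,\qquad\text{that is,}\qquad\liminf\,[L_1-mI_1(t)]\ge1 .
\]
Now (\ref{A}) yields $\limsup\chi\le0$, a contradiction.

\section{Proof of Theorem \ref{thm4}}\label{app4}

Let $m\ge3n$. Run the given test independently on three blocks of $n$ samples and follow the
majority. Since $3x^2-2x^3$ increases on $[0,1]$, the resulting risks $\alpha',\beta'$ satisfy
\[
\frac{\alpha'}\alpha+\frac{\beta'}\beta\le3\alpha-2\alpha^2+3\beta-2\beta^2\le1 .
\]
Among all tests based on $m$ samples, the left side is minimized by rejecting exactly when the
likelihood ratio of $\theta_1$ to $\theta_0$ exceeds $\beta/\alpha$. This test is nonrandomized and
rejects on an upper half-line of values of $\ovl X_m$. For it, each of the two ratios is at most $1$.
Hence $m$ is closed.

For $n=1$, Theorem \ref{thm1}(II) and its mirror image show that the size $2$ can be open. Finally,
let $\alpha=\beta=\frac14$, and take Bernoulli samples with $\theta_0=\frac14$ and $\theta_1=\frac34$.
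The size $1$ is closed. At $m=4$ and $z=\frac12$, both probabilities in (\ref{exact}) equal
$\frac{67}{256}>\frac14$, so the size $4$ is open.

\end{document}
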